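\documentclass[12pt,a4paper,oneside]{article}
\usepackage[authoryear]{natbib}
\usepackage{times,amsfonts,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{{\bf 1}}
\newcommand{\seeapp}{\par\noindent{\rm\textbf{Proof.} Given in the Appendix.}}

\begin{document}
\title{On the propriety of Jeffreys and reference priors for skew--symmetric models in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly when the Jeffreys prior of the skewness parameter of a skew--symmetric model is proper, with no smoothness, shape or moment assumptions on the densities involved. In the scalar case it is proper if and only if two explicit series converge, one for the symmetric density and one for the skewing function. The second series converges for every scale mixture of normals. We also obtain exact tail asymptotics, and a necessary and sufficient condition for the rate $|\lambda|^{-3/2}$. This sharpens and corrects a theorem of Rubio and Liseo, under whose hypotheses the prior can be asymptotically flat. In dimension two or more we show that the Jeffreys prior is never proper, and that the independence Jeffreys prior yields no posterior for any sample in the usual models. The one--at--a--time reference prior, in contrast, is shown to be proper in every dimension for a class containing the skew--normal and skew--$t$ models, where it retains the exponent $3/2$.
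\end{abstract}

\section{Introduction}

Asymmetric data are often modelled by multiplying a symmetric density by a factor that moves mass from one side of its centre to the other. The skew--normal distribution of \cite{A85} is the best known example. Its extensions by \cite{AD96}, \cite{AC03} and \cite{W04} lead to the \emph{skew--symmetric} densities
\begin{equation}\label{model}
s(y;\mu,\Sigma,\lambda)=\frac{2}{\det L}\,f(x)\,G\big(\lambda^{\top}\omega(x)\big),\qquad x=L^{-1}(y-\mu),\quad y\in\R^d .
\end{equation}
Here $f$ is an even density on $\R^d$, $G$ is a distribution function with even density $g$, and $\omega:\R^d\to\R^d$ is odd. The parameters are a location $\mu$, a scatter matrix $\Sigma=LL^{\top}$ with Cholesky factor $L$, and a skewness parameter $\lambda\in\R^d$. When $d=1$ we write $\sigma$ for $L$.

The likelihood of these models need not vanish as $|\lambda|\to\infty$, so the propriety of a noninformative prior on $\lambda$ is a central question. In the scalar case, \cite{LL06} and \cite{BGL13} proved that the Jeffreys prior of $\lambda$ is proper, with tails of order $|\lambda|^{-3/2}$, for the skew--normal and skew--$t$ models. The most general statement that we know of is Theorem 1 of \cite{RL14}.\footnote{Statement and equation numbers refer to the version arXiv:1307.6442.} It asserts the same two properties when $d=1$ and $\omega(x)=x$ under their \emph{Condition S}: $f$ and $g$ are continuous, even and supported on $\R$, $f$ is positive, bounded and unimodal, and the Fisher information of $\lambda$ is everywhere finite. Later work on scalar models has concentrated on other priors, with the Jeffreys prior as a benchmark \citep{DLR18,R26}.

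\cite{RL14} leave open the multivariate independence Jeffreys prior and its posterior. \citet[Section 3.2]{LP13} describe an unpublished report by Branco and co--authors, which we have not seen, on the bivariate skew--normal model. There the Jeffreys prior is found to be improper and the one--at--a--time reference prior to be proper. They note that no general results were available for $d>2$, even for the skew--normal. For the multivariate skew--$t$ model, \cite{PL18} use a uniform prior on a bounded transformation of $\lambda$ instead.

In this paper we settle the propriety of the Jeffreys prior of $\lambda$ in (\ref{model}). In Section \ref{SecJeffreys} we give a necessary and sufficient condition for $d=1$, prove that the prior is always improper for $d\geq2$, and compute its tails. In Section \ref{SecReference} we show that the reference prior is proper in every dimension. Section \ref{SecPosterior} deals with the posterior when location and scatter are unknown. Section \ref{SecExamples} contains examples, two of which show that Condition S implies neither the rate $|\lambda|^{-3/2}$ nor propriety. Section \ref{SecDiscussion} closes with some remaining questions.

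\section{Jeffreys prior for skew--symmetric models}\label{SecJeffreys}

Let $X$ have density $f$ and put $Z=\omega(X)$. Apart from Borel measurability, our only standing assumption is that $Z$ has a Lebesgue density $p$. This is automatic when $\omega(x)=x$, in which case $p=f$. Write $\bar G=1-G$ and define the even function
\[
h(t)=\frac{g(t)^2}{G(t)\bar G(t)}=\frac{g(t)^2}{G(t)}+\frac{g(t)^2}{\bar G(t)},
\]
with $h=0$ where $G\bar G=0$. Since $h\geq4g^2$ almost everywhere, $h$ is positive on a set of positive measure.

For $\lambda\neq0$ the score of $\lambda$ is almost surely $\omega(x)\,(g/G)(\lambda^{\top}\omega(x))$. As $Z$ and $-Z$ have the same law, the Fisher information of $\lambda$ and the unnormalised Jeffreys prior are
\begin{equation}\label{info}
I(\lambda)=\E\big[ZZ^{\top}h(\lambda^{\top}Z)\big],\qquad \pi_J(\lambda)=\sqrt{\det I(\lambda)} .
\end{equation}
We use the same formula at $\lambda=0$, and set $\pi_J(\lambda)=\infty$ if $\E[|Z|^2h(\lambda^{\top}Z)]=\infty$. The function $\pi_J$ is even and does not depend on $(\mu,\Sigma)$. For $d=1$ we introduce the series
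\begin{equation}\label{AB}
A=\sum_{k\in{\mathbb Z}}{\mathbb P}\big(e^k\leq|Z|<e^{k+1}\big)^{1/2},\qquad
B=\sum_{k\in{\mathbb Z}}\left(\int_{e^k}^{e^{k+1}}t\,h(t)\,dt\right)^{1/2}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{Main}
Consider any model of the form (\ref{model}) in which $Z$ has a density.
\begin{enumerate}[(i)]
\item If $d=1$, then $\pi_J$ is proper if and only if $A<\infty$ and $B<\infty$. In that case $\int_{\R}\pi_J\leq2\sqrt2\,AB$.
\item If $d\geq2$, then $\pi_J$ is improper. More precisely, there is $c>0$ such that, for all large $R$,
\[
\int_{|\lambda|\leq R}\pi_J(\lambda)\,d\lambda\geq
\begin{cases}c\log R,& d=2,\\ c\,R^{d/2-1},& d\geq3.\end{cases}
\]
\end{enumerate}
\seeapp
\end{theorem}

The series $A$ depends only on $(f,\omega)$, and $B$ only on $g$. Hence a bad choice of one ingredient cannot be repaired by any choice of the other. By the Cauchy--Schwarz inequality with weights $(1+|k|)^{1+\delta}$,
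\begin{equation}\label{logmoment}
\E\big|\log|Z|\big|^{1+\delta}<\infty\ \text{ for some }\delta>0\quad\Longrightarrow\quad A<\infty .
\end{equation}
The criterion therefore covers densities $f$ with infinite variance, for which the prior has a pole at the origin and which Condition S excludes. The growth rates in (ii) are attained, as Theorem \ref{Reference} will show. By Hadamard's inequality, the coordinatewise version $\prod_jI_{jj}(\lambda)^{1/2}$ dominates $\pi_J$, so it too is improper for $d\geq2$.

The tails are governed by the constants $K_j=\int_{\R}|t|^jh(t)\,dt\in(0,\infty]$.

\begin{theorem}\label{Tails}
In (i) and (ii), let $d=1$ and let $p$ be bounded and continuous at $0$, with $p(0)>0$.
\begin{enumerate}[(i)]
\item $|\lambda|^3I(\lambda)\to p(0)K_2$ as $|\lambda|\to\infty$. Thus $\pi_J(\lambda)=O(|\lambda|^{-3/2})$ if and only if $K_2<\infty$. Moreover, $K_2\geq\int|t|g(t)\,dt$.
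\item If $g$ is bounded and $g(t)\sim b\nu t^{-\nu-1}$ as $t\to\infty$, with $b>0$, then as $|\lambda|\to\infty$
\[
I(\lambda)\sim\begin{cases}b\nu^2\,\E|Z|^{-\nu}\;|\lambda|^{-2-\nu},&0<\nu<1,\\ 2b\,p(0)\,|\lambda|^{-3}\log|\lambda|,&\nu=1.\end{cases}
\]
\item Let $d\geq2$ and $K_0+K_2<\infty$, and let $p$ be continuous with $p(z)\leq C(1+|z|)^{-d-2}$. For every unit vector $u$,
\[
\lim_{r\to\infty}r^{d+2}\pi_J(ru)^2=K_0^{d-1}K_2\left(\int_{u^{\perp}}p(w)\,dw\right)\det\left(\int_{u^{\perp}}ww^{\top}p(w)\,dw\right),
\]
where the determinant is taken on the hyperplane $u^{\perp}$.
\end{enumerate}
\seeapp
\end{theorem}

The integral $K_2$ already occurs in inequality (15) of \cite{RL14}, whose argument tacitly takes it to be finite. Part (i) shows that this is exactly the hypothesis that their tail rate requires. The matrix (\ref{info}) is also the information of a binary regression with random covariate $Z$. For logistic regression with a Gaussian or similar design, the orders $r^{-3}$ along $u$ and $r^{-1}$ across $u$ that underlie (iii) are known; see \cite{CLM24} and the references there. When the covariate takes finitely many values, the Jeffreys prior of a binary regression is proper \citep{CIK08}, so the assumption that $Z$ has a density cannot simply be removed from Theorem \ref{Main}(ii).

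Many skewing functions in use come from scale mixtures of normals. For these, the condition on $B$ never has to be checked, however heavy the tails of the mixing distribution may be.

\begin{theorem}\label{Mixtures}
Let $g(t)=\int a^{-1}g_0(t/a)\,Q(da)$, where $g_0$ is a positive, continuous and even density, and $Q$ is any probability measure on $(0,\infty)$. Then
\[
B(g)\leq4\sqrt2\,B(g_0),\qquad K_2(g)\leq K_2(g_0)\int a\,Q(da).
\]
In particular, if $d=1$ and $g$ is a scale mixture of normals, then $\pi_J$ is proper if and only if $A<\infty$. If in addition $p$ is as in Theorem \ref{Tails}(i), then $\pi_J(\lambda)=O(|\lambda|^{-3/2})$ if and only if $\int|t|g(t)\,dt<\infty$.
\seeapp
\end{theorem}

A first moment of $g$ is also assumed by \cite{DLR18}, as a sufficient condition for the tail rate of their total variation prior.

\section{Reference prior for multivariate skew--symmetric models}\label{SecReference}

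Theorem \ref{Main}(ii) calls for a different multivariate version of the scalar prior. We consider the one--at--a--time reference prior of \cite{BB92} for the ordering $\lambda_1,\dots,\lambda_d$, with $(\mu,\Sigma)$ held fixed as in (\ref{info}). Let $S_j$ be the upper left $j\times j$ block of $I(\lambda)^{-1}$, with $\det S_0=1$, and put
\begin{equation}\label{schur}
J_j(\lambda)=\frac{\det S_{j-1}}{\det S_j}=\min\big\{v^{\top}I(\lambda)v:\ v_1=\dots=v_{j-1}=0,\ v_j=1\big\}.
\end{equation}
The second equality is the variational form of the Schur complement. On a box $\prod_j[-N_j,N_j]$, the reference algorithm defines, for $j=d,d-1,\dots,1$,
\begin{equation}\label{algorithm}
\begin{split}
w_j^N(\lambda_1,\dots,\lambda_j)&=\exp\Big\{\tfrac12\E^N\big[\log J_j(\lambda)\mid\lambda_1,\dots,\lambda_j\big]\Big\},\\
\pi_j^N(\lambda_j\mid\lambda_1,\dots,\lambda_{j-1})&=\frac{w_j^N\,\one\{|\lambda_j|\leq N_j\}}{\int_{-N_j}^{N_j}w_j^N\,d\lambda_j},
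\end{split}
\end{equation}
where $\E^N$ integrates $\lambda_{j+1},\dots,\lambda_d$ against $\prod_{k>j}\pi_k^N$. The reference prior is the limit of $\prod_j\pi_j^N$, renormalised if necessary, as $\min_jN_j\to\infty$. For $d=1$ it is the Jeffreys prior. We work under the following assumptions.

\begin{description}
\item[Condition R] There are constants $C<\infty$ and $\eta>0$, $\eta\neq1$, such that:
\begin{enumerate}[(i)]
\item $p$ is bounded away from zero near the origin, and for all unit vectors $u$ and all $t>0$,
\[
\E\big[(1+|Z|^2)\one\{|u^{\top}Z|\leq t\}\big]\leq C\min(t,1);
\]
\item $g$ is bounded away from zero near the origin, and $h(t)\leq C(1+|t|)^{-2-\eta}$ for all $t$.
\end{enumerate}
\end{description}

Excluding $\eta=1$ is no restriction, because $\eta$ can be lowered. The inequality in R.i holds whenever $p(z)\leq C(1+|z|)^{-d-3}$, as one sees by integrating over hyperplanes orthogonal to $u$. Condition R.ii holds with any $\eta$ for the normal, logistic and Laplace distributions, and with $\eta\leq\nu$ for the Student--$t$ with $\nu>0$ degrees of freedom. Define
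\[
\rho_0=1,\qquad\rho_j=(1+\lambda_1^2+\dots+\lambda_j^2)^{1/2},\qquad\tau_j=\rho_j/\rho_{j-1},\qquad\varepsilon=\min(\eta,1).
\]
We write $\asymp$ when a ratio is bounded above and below by positive constants not depending on $\lambda$.

\begin{theorem}\label{Reference}
Let $d\geq1$ and assume Condition R.
\begin{enumerate}[(i)]
\item As $\min_jN_j\to\infty$, $\prod_j\pi_j^N$ converges pointwise and in $L^1$ to an even probability density $\pi_R=\prod_j\pi_j$. In particular, the reference prior is proper.
\item There are constants $c,C>0$ such that, for all $j$ and $\lambda$,
\[
c\,\rho_{j-1}^{-1}\tau_j^{-3/2}\leq\pi_j(\lambda_j\mid\lambda_1,\dots,\lambda_{j-1})\leq C\rho_{j-1}^{-1}\tau_j^{-1-\varepsilon/2}.
\]
\item If $\eta>1$, then the marginal prior of $\lambda_1$ is $\asymp(1+\lambda_1^2)^{-3/4}$, and
\[
\pi_R(\lambda)\asymp\frac{1}{\rho_1\cdots\rho_{d-1}\,\rho_d^{3/2}},\qquad\text{whereas}\qquad\pi_J(\lambda)\asymp\rho_d^{-(d+2)/2}.
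\]
\end{enumerate}
\seeapp
\end{theorem}

Thus symmetry, propriety and the exponent $3/2$ all carry over to higher dimensions through $\pi_R$. When $\eta>1$, this prior is within constant factors of the law under which the variables $\lambda_j/\rho_{j-1}$ are independent Student--$t$ with $1/2$ degrees of freedom. This is a multivariate counterpart of the approximation that \cite{BB07} proposed for the scalar skew--normal model.

\section{Existence of the posterior}\label{SecPosterior}

Suppose now that all parameters are unknown, and consider priors
\begin{equation}\label{product}
\pi_0(\mu,\Sigma)\,\pi(\lambda),\qquad\pi_0>0 .
\end{equation}
For fixed $\lambda$, model (\ref{model}) is invariant under translations and under lower triangular maps with positive diagonal. The Jeffreys priors of $\mu$ and of $\Sigma$, when they exist, are therefore invariant measures whose form does not depend on $\lambda$. Hence the independence Jeffreys prior for the blocks $\mu$, $\Sigma$, $\lambda$ is of type (\ref{product}) with $\pi=\pi_J$. For $d=1$ it is $\sigma^{-1}\pi_J(\lambda)$ \citep[Theorem 2]{RL14}.

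\begin{theorem}\label{Posterior}
Let $y_1,\dots,y_n$ be an i.i.d.\ sample from (\ref{model}), where $f>0$ and $\omega(x)$ is a nonnegative multiple of $x$ for each $x$. Adopt the prior (\ref{product}).
\begin{enumerate}[(i)]
\item If $\int\pi=\infty$, the posterior is improper for every $n$ and every sample.
\item Let $d=1$, $\pi_0(\mu,\sigma)=\sigma^{-1}$ and $\sup_x|x|f(x)<\infty$. If $\pi$ is proper, so is the posterior for every sample of $n\geq2$ distinct points.
\item Let $f$ be spherically symmetric and $\pi_0(\mu,\Sigma)=(\det\Sigma)^{-(d+1)/2}$. If $\pi$ is proper, so is the posterior for Lebesgue--almost every sample of size $n\geq d+1$.
\end{enumerate}
\seeapp
\end{theorem}

Parts (ii) and (iii) use the reduction to the symmetric model employed by \cite{RL14} and \cite{PL18}. Those papers rely on the results of \cite{FS98,FS99} for scale mixtures of normals, a restriction that is not needed here. Every even unimodal density satisfies $|x|f(x)\leq1/2$, so Theorems \ref{Main}, \ref{Reference} and \ref{Posterior} give the following.

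\begin{corollary}\label{Cor}
In the setting of Theorem \ref{Posterior}:
\begin{enumerate}[(i)]
\item For $d=1$, unimodal $f$ and $n\geq2$ distinct observations, the independence Jeffreys posterior is proper if and only if $A<\infty$ and $B<\infty$.
\item For $d\geq2$, the independence Jeffreys posterior is never proper.
\item For spherical $f$ under Condition R, the prior $(\det\Sigma)^{-(d+1)/2}\pi_R(\lambda)$ gives an almost surely proper posterior when $n\geq d+1$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{SecExamples}

In the first three examples $d=1$ and $\omega(x)=x$. The standard normal density is denoted by $\phi$.

\subsection{Student--$t$ skewing functions}

Take $f=\phi$ and let $g$ be the Student--$t$ density with $\nu$ degrees of freedom. Then $h$ is bounded, so Condition S holds, and the prior is proper by Theorem \ref{Mixtures}. By Theorem \ref{Tails}, its tails have exact order $|\lambda|^{-3/2}$ for $\nu>1$, $|\lambda|^{-3/2}(\log|\lambda|)^{1/2}$ for $\nu=1$, and $|\lambda|^{-1-\nu/2}$ for $\nu<1$. Theorem 1(iii) of \cite{RL14} thus fails already for the Cauchy skewing function.

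\subsection{A log--concave skewing density}

Propriety itself can fail under Condition S, even when $f$ and $g$ both have very light tails.

\begin{proposition}\label{Counter}
There is a positive, continuous, even and log--concave density $g$ such that, with $f=\phi$, Condition S holds and $\pi_J(\lambda)$ tends to a positive constant as $|\lambda|\to\infty$.
\seeapp
\end{proposition}

By Theorem \ref{Posterior}(i), the independence Jeffreys posterior of this model does not exist for any sample. Theorems 1(iv) and 3 of \cite{RL14} therefore need an additional hypothesis. The results above supply the weakest possible one. Their conclusions for the skew--normal and skew--logistic models are unaffected.

\subsection{Heavy--tailed symmetric densities}

Let $g$ be any scale mixture of normals. By (\ref{logmoment}) and Theorem \ref{Mixtures}, the prior is proper for every Student--$t$ or symmetric stable $f$. Suppose instead that $f$ is bounded and of exact order $|x|^{-1}(\log|x|)^{-\beta}$ at infinity, with $\beta>1$. The $k$th term of $A$ is then of order $k^{-\beta/2}$ as $k\to\infty$, so the prior is proper if and only if $\beta>2$. For $\beta\leq2$ no skewing function whatsoever gives a proper Jeffreys prior.

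\subsection{Multivariate skew--normal and skew--$t$ models}

The skew--normal model has Gaussian $f$, $g=\phi$ and $\omega(x)=x$, so it satisfies Condition R with $\eta>1$. In the skew--$t$ model of \cite{AC03}, $f$ is the spherical $t$ density with $\nu>0$ degrees of freedom, $g$ is the $t$ density with $\nu+d$ degrees of freedom, and $\omega(x)=x\{(\nu+d)/(\nu+|x|^2)\}^{1/2}$. Here $Z$ is bounded, with density proportional to $\{1-|z|^2/(\nu+d)\}^{\nu/2-1}$ on $|z|^2<\nu+d$. For each unit vector $u$, the variable $(u^{\top}Z)^2/(\nu+d)$ is $\mathrm{Beta}(1/2,(\nu+d-1)/2)$, whence ${\mathbb P}(|u^{\top}Z|\leq t)\leq Ct$. Condition R therefore holds with $\eta=\nu+d>1$. Theorem \ref{Reference}(iii) and Corollary \ref{Cor} apply to both models, for every $d$ and every fixed $\nu$.

\section{Discussion}\label{SecDiscussion}

The Jeffreys prior of the skewness parameter is proper precisely when $d=1$ and both series in (\ref{AB}) converge. In the scalar case this leaves a wide margin for practice, since any normal scale mixture can serve as skewing function and a logarithmic moment of $Z$ is enough. The familiar exponent $3/2$ is less robust, as it requires $g$ to have a first moment. In higher dimensions the independence Jeffreys prior cannot be used, and $\pi_R$ is a replacement that needs no subjective input beyond an ordering of the coordinates.

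Unlike the criterion in Theorem \ref{Main}, Condition R is only sufficient. Also, $\pi_R$ is derived with location and scatter held fixed. The reference prior of the full parameter $(\mu,\Sigma,\lambda)$, and the frequentist coverage of the resulting credible regions, remain to be studied.

\section*{Appendix}

The letters $c$ and $C$ denote positive constants that depend only on the model and may change from line to line. The measure of a set $U$ is written $|U|$.

\subsection*{Proof of Theorem \ref{Main}}

\noindent(i) Let $q(v)=e^{2v}h(e^v)$ and let $m$ be the density of $-\log|Z|$. For $\lambda=e^v$ we have $\lambda^2I(\lambda)=\E\,q(v+\log|Z|)=(q*m)(v)$. Hence
\begin{equation}\label{conv}
\int_{\R}\pi_J(\lambda)\,d\lambda=2\int_{\R}\sqrt{(q*m)(v)}\,dv .
\end{equation}
For measurable $\psi\geq0$ put $W(\psi)=\sum_{k\in{\mathbb Z}}(\int_k^{k+1}\psi)^{1/2}$. Then $W(m)=A$ and $W(q)=B$. The functional $W^2$ is a Wiener amalgam quasi--norm, and the upper bound below is an elementary case of the convolution relations for such spaces \citep{Ra07}.

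Let $q_j$ and $m_k$ be the restrictions of $q$ and $m$ to $[j,j+1)$ and $[k,k+1)$. The function $q_j*m_k$ is supported on an interval of length $2$, so Cauchy--Schwarz gives $\int\sqrt{q_j*m_k}\leq(2\int q_j\int m_k)^{1/2}$. Since the square root is subadditive, $\int\sqrt{q*m}\leq\sqrt2\,AB$. This proves sufficiency and the stated bound.

For necessity, choose $\delta>0$, an integer $l$ and a set $U\subset[l,l+1]$ with $|U|>0$ such that $m\geq\delta\one_U$. Fix $k$ and $M<\infty$, and put
\[
b=\int\min(q_k,M),\qquad\psi=\min(q_k,M)*\one_U .
\]
Then $0\leq\psi\leq b$, $\int\psi=b|U|$, and $\psi$ vanishes outside $[k+l,k+l+2]$. If $b>0$, the inequalities $q*m\geq\delta\psi$ and $\sqrt\psi\geq\psi/\sqrt b$ give
\[
\int_{k+l}^{k+l+2}\sqrt{q*m}\geq\sqrt\delta\,|U|\sqrt b ,
\]
and this is trivial if $b=0$. Letting $M\to\infty$ and summing over $k$, we get $2\int\sqrt{q*m}\geq\sqrt\delta\,|U|\,W(q)$. Thus propriety forces $B<\infty$. We used only that $m$ is positive on a set of positive measure. The same is true of $q$, so exchanging the two functions gives $A<\infty$.

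\medskip
\noindent(ii) For $r>0$ and $u$ in the unit sphere ${\mathbb S}$, let $D=\sqrt r\,\{\Id+(r-1)uu^{\top}\}$, so that $\det D=r^{(d+2)/2}$. If $z=w+tu/r$ with $w\in u^{\perp}$, then $Dz=\sqrt r\,(w+tu)$ and $dz=dw\,dt/r$. Whenever $\pi_J(ru)<\infty$, the matrix $M_r(u)=DI(ru)D$ therefore satisfies
\begin{equation}\label{rescale}
\begin{split}
M_r(u)&=\int_{\R}\int_{u^{\perp}}(w+tu)(w+tu)^{\top}h(t)\,p(w+tu/r)\,dw\,dt,\\
\det M_r(u)&=r^{d+2}\pi_J(ru)^2 .
\end{split}
\end{equation}
Choose $\delta>0$, a bounded Borel set $U\subset\R$ and a Borel set $F\subset\{2\delta\leq|z|\leq1/\delta\}$, both of positive measure, such that $h\geq\delta\one_U$ and $p\geq\delta\one_F$. For $0<r\leq\infty$ define
\[
\widetilde M_r(u)=\int_U\int_{u^{\perp}}(w+tu)(w+tu)^{\top}\one_F(w+tu/r)\,dw\,dt .
\]
These matrices are bounded uniformly in $(r,u)$, because $|w|\leq1/\delta$ wherever the integrand is nonzero. The determinant is monotone on positive semidefinite matrices, so
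\begin{equation}\label{minor}
\pi_J(ru)\geq\delta^d\,r^{-(d+2)/2}\{\det\widetilde M_r(u)\}^{1/2},
\end{equation}
which also holds when $\pi_J(ru)=\infty$.

As $F$ is merely measurable, we study the limit $r\to\infty$ after averaging over $u$. For Borel $\psi\geq0$ and $a\in\R$ we have the classical identity
\begin{equation}\label{radon}
\int_{\mathbb S}\int_{u^{\perp}}\psi(w+au)\,dw\,du=c_d\int_{|z|>|a|}\frac{\psi(z)}{|z|}\left(1-\frac{a^2}{|z|^2}\right)^{(d-3)/2}dz,
\end{equation}
where $c_d$ is the area of the unit sphere of $\R^{d-1}$ and $c_2=2$. Indeed, both sides are rotation invariant, so it suffices to take $\psi$ radial and substitute $|z|^2=|w|^2+a^2$.

If $|a|\leq\delta/2$ and $\psi$ vanishes on $|z|<\delta$, then (\ref{radon}) is at most $C\|\psi\|_1$. Hence, for any continuous $\chi$ supported in $\{\delta\leq|z|\leq2/\delta\}$,
\[
\limsup_{a\to0}\int_{\mathbb S}\int_{u^{\perp}}|\one_F(w+au)-\one_F(w)|\,dw\,du\leq2C\|\one_F-\chi\|_1,
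\]
since the corresponding integral for $\chi$ tends to zero by uniform continuity. The right side can be made arbitrarily small. As $U$ is bounded, it follows that $\widetilde M_r\to\widetilde M_\infty$ in $L^1({\mathbb S})$. By the uniform boundedness of these matrices,
\[
\int_{\mathbb S}\{\det\widetilde M_r(u)\}^{1/2}du\longrightarrow\int_{\mathbb S}\{\det\widetilde M_\infty(u)\}^{1/2}du .
\]
This limit is positive. To see why, note that by (\ref{radon}) with $a=0$, the section $F\cap u^{\perp}$ has positive $(d-1)$--dimensional measure for a set of $u$ of positive measure. For such $u$, $\widetilde M_\infty(u)$ is the second moment matrix of the set $\{w+tu:w\in F\cap u^{\perp},\,t\in U\}$. That set has positive measure in $\R^d$, so the matrix is positive definite.

By (\ref{minor}), $\int_{\mathbb S}\pi_J(ru)\,du\geq c\,r^{-(d+2)/2}$ for all large $r$. Multiplying by $r^{d-1}$ and integrating in $r$ completes the proof.

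\subsection*{Proof of Theorem \ref{Tails}}

\noindent(i) For $\lambda>0$,
\begin{equation}\label{scalar}
\lambda^3I(\lambda)=\int_{\R}t^2h(t)\,p(t/\lambda)\,dt .
\end{equation}
The limit follows from dominated convergence if $K_2<\infty$, and from Fatou's lemma otherwise.

The lower bound on $K_2$ is a form of Hardy's inequality. For $\delta>0$, the function $H=\max(\bar G^{1/2}-\delta,0)$ on $[0,\infty)$ is absolutely continuous with bounded support, and $|H'|\leq\sqrt h/2$ almost everywhere. Integrating by parts, $\int H^2=-2\int tHH'\leq2\|H\|_2\|tH'\|_2$. Therefore $\int H^2\leq\int_0^\infty t^2h=K_2/2$. Letting $\delta\to0$ gives $\int|t|g=2\int_0^\infty\bar G\leq K_2$.

\medskip
\noindent(ii) Here $\bar G(t)\sim bt^{-\nu}$. Thus $k(t)=|t|^{2+\nu}h(t)$ is bounded and tends to $b\nu^2$ as $|t|\to\infty$. If $\nu<1$, then $\E|Z|^{-\nu}<\infty$ because $p$ is bounded, and dominated convergence applies to $\lambda^{2+\nu}I(\lambda)=\E[|Z|^{-\nu}k(\lambda Z)]$.

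If $\nu=1$, split (\ref{scalar}) at $|t|=\delta\lambda$. The outer part is at most $C\int_{|z|>\delta}|z|^{-1}p(z)\,dz\leq C/\delta$. The inner part equals $\int_{|t|\leq\delta\lambda}t^2h\sim2b\log\lambda$ times a number lying between the infimum and the supremum of $p$ on $[-\delta,\delta]$. Divide by $\log\lambda$, let $\lambda\to\infty$, and then let $\delta\to0$.

\medskip
\noindent(iii) The integrand in (\ref{rescale}) is dominated by $C(|w|^2+t^2)h(t)(1+|w|)^{-d-2}$, which is integrable on $\R\times u^{\perp}$. Since $h$ is even, the cross terms vanish in the limit, and
\[
M_r(u)\longrightarrow K_0\int_{u^{\perp}}ww^{\top}p(w)\,dw+K_2\,uu^{\top}\int_{u^{\perp}}p(w)\,dw .
\]
Taking determinants gives the result.

\subsection*{Proof of Theorem \ref{Mixtures}}

A subscript $0$ marks quantities built from $g_0$. Put $\bar Q(a)=Q([a,\infty))$. For $t>0$ the function $a\mapsto\bar G_0(t/a)$ is increasing, so
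\[
\bar G(t)=\int\bar G_0(t/a')\,Q(da')\geq\bar Q(a)\,\bar G_0(t/a)\qquad\text{for every }a>0 .
\]
Together with $G(t)\geq1/2$ and $g_0^2/\bar G_0\leq h_0$, this yields
\[
t\sqrt{h(t)}\leq\sqrt2\int\frac{(t/a)\,g_0(t/a)}{\bar G(t)^{1/2}}\,Q(da)\leq\sqrt2\int\bar Q(a)^{-1/2}\,\frac ta\sqrt{h_0(t/a)}\;Q(da).
\]
Equivalently, $\sqrt{q(v)}\leq\sqrt2\int\bar Q(a)^{-1/2}\sqrt{q_0(v-\log a)}\,Q(da)$. Now $B(g)=\sum_k\|\sqrt q\|_{L^2[k,k+1]}$, and a translation increases a sum of this form by a factor of at most $2$. Minkowski's integral inequality gives
\[
B(g)\leq2\sqrt2\,B(g_0)\int\bar Q(a)^{-1/2}Q(da).
\]
Since $Q\{a:\bar Q(a)\leq x\}\leq x$ for $0\leq x\leq1$, the last integral is at most $\int_0^1x^{-1/2}dx=2$. This proves the first inequality.

For the second, apply Cauchy--Schwarz to each of $g^2/G$ and $g^2/\bar G$ to obtain $h(t)\leq\int a^{-2}h_0(t/a)\,Q(da)$. Then multiply by $t^2$ and integrate.

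If $g_0=\phi$, Mills' ratio gives $h_0(t)\leq C(1+|t|)\phi(t)$, so $B(\phi)$ and $K_2(\phi)$ are finite. Also, $\int|t|g$ is a constant multiple of $\int a\,Q(da)$. The last two assertions now follow from Theorems \ref{Main}(i) and \ref{Tails}(i).

\subsection*{Proof of Theorem \ref{Reference}}

\noindent\emph{Step 1: bounds on the information.} Write $\lambda=ru$ with $r\geq0$ and $|u|=1$, and put $\rho=\rho_d=(1+r^2)^{1/2}$. Decompose $v=\alpha u+v_{\perp}$ with $v_{\perp}\in u^{\perp}$. We claim that
\begin{equation}\label{loewner}
c\left(\frac{\alpha^2}{\rho^3}+\frac{|v_{\perp}|^2}{\rho}\right)\leq v^{\top}I(\lambda)v\leq C\left(\frac{\alpha^2}{\rho^{2+\varepsilon}}+\frac{|v_{\perp}|^2}{\rho}\right).
\end{equation}
Choose $\delta>0$ such that $h\geq c$ on $[-\delta,\delta]$ and $p\geq c$ on $|z|\leq2\delta$. Then $h(\lambda^{\top}z)p(z)\geq c^2$ on the cylinder $\{|u^{\top}z|\leq\delta/\rho,\ |z_{\perp}|\leq\delta\}$. Integrating $(v^{\top}z)^2$ over this cylinder gives the lower bound, as the cross term vanishes by symmetry.

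For the upper bound, R.i and integration over level sets show that, for $a>0$ with $a\neq1$,
\[
\E\big[(1+|Z|^2)(1+r|u^{\top}Z|)^{-a}\big]\leq C\int_0^1(1+rt)^{-a}dt\leq C_a\,\rho^{-\min(a,1)} .
\]
With $a=2+\eta$, R.ii gives $\E[|Z|^2h(\lambda^{\top}Z)]\leq C/\rho$. With $a=\eta$ and $r\geq1$, it gives
\[
\E\big[(u^{\top}Z)^2h(\lambda^{\top}Z)\big]\leq Cr^{-2}\,\E(1+r|u^{\top}Z|)^{-\eta}\leq C\rho^{-2-\varepsilon}.
\]
For $r<1$ the same final bound follows from the preceding one. Since $(v^{\top}Z)^2\leq2\alpha^2(u^{\top}Z)^2+2|v_{\perp}|^2|Z|^2$, we obtain (\ref{loewner}).

\medskip
\noindent\emph{Step 2: bounds on $J_j$.} Let $P=(\Id+\lambda\lambda^{\top})^{-1}=\Id-\lambda\lambda^{\top}/\rho^2$, so that $v^{\top}Pv=\alpha^2/\rho^2+|v_{\perp}|^2$. The upper left $j\times j$ block of $P^{-1}$ has determinant $\rho_j^2$. Hence the minimum in (\ref{schur}), with $P$ in place of $I(\lambda)$, equals $\tau_j^{-2}$. The lower bound in (\ref{loewner}) then gives $J_j\geq c\rho^{-1}\tau_j^{-2}$.

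Next take the vector $v$ with $v_k=0$ for $k<j$, $v_j=1$, and $v_k=\lambda_j\lambda_k/\rho_j^2$ for $k>j$. It satisfies
\[
|v|^2=1+\frac{\lambda_j^2(\rho^2-\rho_j^2)}{\rho_j^4}\leq\frac{\rho^2}{\rho_j^2},\qquad\lambda^{\top}v=\frac{\lambda_j\rho^2}{\rho_j^2},\qquad v^{\top}Pv=\tau_j^{-2}.
\]
The upper bound in (\ref{loewner}) gives $J_j\leq C(\rho^{-\varepsilon}\rho_j^{-2}+\rho^{-1}\tau_j^{-2})$. Since $\rho=\rho_{j-1}\tau_j\cdots\tau_d$ and all these factors are at least $1$, we conclude that
\begin{equation}\label{Jbounds}
c\,\rho_{j-1}^{-1}\tau_j^{-3}\prod_{k>j}\tau_k^{-1}\leq J_j(\lambda)\leq C\rho_{j-1}^{-1}\tau_j^{-2-\varepsilon}.
\end{equation}

\noindent\emph{Step 3: the recursion.} We allow $N_j\in(0,\infty]$ in (\ref{algorithm}). We prove by downward induction on $j$ that the recursion is well defined and that, with constants not depending on $N$,
\begin{gather}
c\,\rho_{j-1}^{-1/2}\tau_j^{-3/2}\leq w_j^N\leq C\rho_{j-1}^{-1/2}\tau_j^{-1-\varepsilon/2},\label{wbounds}\\
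\int(\log\tau_j)^2\,\pi_j^N(\lambda_j\mid\lambda_1,\dots,\lambda_{j-1})\,d\lambda_j\leq C.\label{logbound}
\end{gather}
Suppose that (\ref{logbound}) holds for all indices $k>j$, which is vacuous when $j=d$. Then $\E^N[\log\tau_k\mid\lambda_1,\dots,\lambda_j]\leq C$ for these $k$. Taking logarithms and expectations in (\ref{Jbounds}) gives (\ref{wbounds}). In terms of $\xi=\lambda_j/\rho_{j-1}$ we have $\tau_j^2=1+\xi^2$, so $w_j^N$ is integrable in $\lambda_j$. Moreover, the left side of (\ref{logbound}) is at most
\[
C\,\frac{\int_0^a\log^2(1+\xi^2)\,(1+\xi^2)^{-(2+\varepsilon)/4}\,d\xi}{\int_0^a(1+\xi^2)^{-3/4}\,d\xi},\qquad a=\frac{N_j}{\rho_{j-1}} .
\]
This ratio is bounded over $0<a\leq\infty$, which completes the induction.

Let $w_j$ and $\pi_j$ correspond to $N_1=\dots=N_d=\infty$. Then $\pi_R=\prod_j\pi_j$ is a probability density. By (\ref{wbounds}), $\int w_j\,d\lambda_j\asymp\rho_{j-1}^{1/2}$, and (ii) follows. Each $J_j$ is even in $\lambda$ and the recursion preserves this, so $\pi_R$ is even. If $\eta>1$ then $\varepsilon=1$, and (iii) follows by multiplying the bounds in (ii) and by taking determinants in (\ref{loewner}).

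\medskip
\noindent\emph{Step 4: passage to the limit.} Suppose that $\pi_k^N\to\pi_k$ pointwise for all $k>j$, and fix $\lambda_1,\dots,\lambda_j$. By Scheff\'e's lemma, $\prod_{k>j}\pi_k^N\to\prod_{k>j}\pi_k$ in $L^1(\R^{d-j})$. By (\ref{Jbounds}) and (\ref{logbound}), the second moments of $\log J_j$ under all these densities are bounded uniformly in $N$. The Cauchy--Schwarz inequality then shows that the first moments converge, so $w_j^N\to w_j$ pointwise. (For $j=d$ this is immediate, as $w_d^N=J_d^{1/2}$.) By (\ref{wbounds}) and dominated convergence the normalising integrals converge too, and so $\pi_j^N\to\pi_j$. Downward induction gives pointwise convergence of the product, and Scheff\'e's lemma gives convergence in $L^1$. This proves (i).

\subsection*{Proof of Theorem \ref{Posterior}}

\noindent(i) Put $x_i=L^{-1}(y_i-\mu)$. For a closed orthant $O$ of $\R^d$, let $V_O$ be the set of $(\mu,\Sigma)$ for which all the $x_i$ lie in the interior of $O$. This set is open. It is nonempty, as one sees by taking $L=\Id$ and $-\mu$ far along the diagonal of $O$. For $(\mu,\Sigma)\in V_O$ and $\lambda\in O$ we have $\lambda^{\top}\omega(x_i)\geq0$, so $2G(\lambda^{\top}\omega(x_i))\geq1$. The marginal likelihood is therefore at least
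\[
\int_O\pi(\lambda)\,d\lambda\;\int_{V_O}(\det L)^{-n}\prod_{i=1}^nf(x_i)\,\pi_0(\mu,\Sigma)\,d\mu\,d\Sigma .
\]
The second factor is positive. If $\int\pi=\infty$, the first factor is infinite for one of the $2^d$ orthants, which proves (i).

When $\pi$ is proper, the same bound shows that the marginal likelihood is positive. Since $G\leq1$, it remains in (ii) and (iii) to prove the finiteness of
\[
m_n=\iint(\det L)^{-n}\prod_{i=1}^nf(x_i)\,\pi_0(\mu,\Sigma)\,d\mu\,d\Sigma .
\]
For a sample of minimal size, this integral has a closed form that does not depend on $f$ \citep{BPV98}. We include the short calculations.

\medskip
\noindent(ii) Let $M=\sup|x|f(x)$ and $\delta=\min_{i\neq j}|y_i-y_j|$. Consider the region where $y_i$ is an observation nearest to $\mu$, and fix some $j\neq i$. For $k\notin\{i,j\}$ we have $|y_k-\mu|\geq\delta/2$, so $\sigma^{-1}f(x_k)\leq2M/\delta$. The change of variables $(\mu,\sigma)\mapsto(x_i,x_j)$ gives
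\[
\iint\sigma^{-3}f(x_i)f(x_j)\,d\mu\,d\sigma=\frac1{2|y_i-y_j|}.
\]
Summing over the $n$ regions, $m_n\leq n(2M/\delta)^{n-2}/(2\delta)$.

\medskip
\noindent(iii) The measure $(\det\Sigma)^{-(d+1)/2}d\Sigma$ is a constant multiple of the image of the Haar measure $|\det T|^{-d}dT$ on invertible matrices under $T\mapsto(T^{\top}T)^{-1}$. As $f$ is spherical, $f(x_i)=f(T(y_i-\mu))$. Substituting $x=T(y_1-\mu)$, we find
\[
m_{d+1}=C\iint f(x)\prod_{i=2}^{d+1}f\big(x+T(y_i-y_1)\big)\,dx\,dT=C\,|\det\Delta|^{-d},
\]
where $\Delta$ has columns $y_i-y_1$ and the last step uses the substitution $T\mapsto T\Delta$. This is finite for almost every sample. For $n>d+1$, integrating $m_n$ over $y_{d+2},\dots,y_n$ gives $m_{d+1}$, so $m_n$ is finite almost everywhere by Tonelli's theorem.

\subsection*{Proof of Proposition \ref{Counter}}

Set $\gamma_0=a_0=1$ and, for $k\geq1$,
\[
\gamma_k=\gamma_{k-1}e^{-a_{k-1}},\qquad a_k=a_{k-1}e^{1/\gamma_k}.
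\]
Let $\gamma$ be the even function with $\gamma(t)=\gamma_ke^{-a_k(t-k)}$ on $[k,k+1]$, $k\geq0$. The slopes $a_k$ increase to infinity, so $\gamma$ is positive, continuous, log--concave and integrable. Let $g=\kappa\gamma$, where $\kappa$ is the normalising constant.

Put $\Gamma(t)=\int_t^\infty\gamma$ and $\Gamma_k=\Gamma(k)$. Then
\begin{equation}\label{Gammak}
(1-e^{-a_k})\,\gamma_k/a_k\leq\Gamma_k\leq\gamma_k/a_k .
\end{equation}
On $[k-1,k]$ we have $\Gamma(t)=\Gamma_k+\{\gamma(t)-\gamma_k\}/a_{k-1}$. The substitution $z=\gamma(t)$ gives
\[
\int_{k-1}^k\frac{\gamma^2}{\Gamma}\,dt=\int_{\gamma_k}^{\gamma_{k-1}}\frac{z\,dz}{a_{k-1}\Gamma_k+z-\gamma_k}
=\gamma_{k-1}-\gamma_k+(\gamma_k-a_{k-1}\Gamma_k)\log\frac{\Gamma_{k-1}}{\Gamma_k}.
\]
By (\ref{Gammak}),
\[
\frac{a_{k-1}\Gamma_k}{\gamma_k}\leq e^{-1/\gamma_k}\to0,\qquad\log\frac{\Gamma_{k-1}}{\Gamma_k}=a_{k-1}+\frac1{\gamma_k}+o(1).
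\]
Also $\gamma_ka_{k-1}\leq a_{k-1}e^{-a_{k-1}}\to0$. Hence $\int_{k-1}^k\gamma^2/\Gamma\to1$. Since $h=\kappa\gamma^2/(G\Gamma)$ and $G(t)\to1$, the finite numbers $b_k=\int_{k-1}^kh$ converge to $\kappa$.

Let $\chi(x)=x^2\phi(x)$. For $\lambda>0$ we have $I(\lambda)=(2/\lambda)\int_0^\infty\chi(t/\lambda)h(t)\,dt$, and therefore
\[
\left|I(\lambda)-\frac2\lambda\sum_{k\geq1}b_k\,\chi(k/\lambda)\right|\leq\frac2\lambda\,\sup_kb_k\int_0^\infty|\chi'(x)|\,dx .
\]
Thus $I(\lambda)$ is finite for every $\lambda\neq0$. As $I(0)=4\kappa^2$, Condition S holds. Finally, because $b_k\to\kappa$, convergence of Riemann sums gives $I(\lambda)\to2\kappa\int_0^\infty\chi=\kappa$. Hence $\pi_J(\lambda)\to\sqrt\kappa>0$ as $|\lambda|\to\infty$.

\end{document}
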